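# A Classification of Separable Contrasts for Blind Extraction of Bounded Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The range and the kurtosis owe their freedom from spurious maxima to one identity: on a mixture of independent sources, each is a weighted sum of its values on the sources. This paper determines all criteria on bounded signals that satisfy such an identity, assuming only shift invariance and continuity under uniformly small perturbations of the signal. Each nonzero criterion is homogeneous of some degree $s\ge1$. Up to a multiple of the range, it is a weighted sum over the complex zeros of the moment generating function, and the admissible weights are described exactly. The criteria that are discriminant for all bounded sources are then identified. Finally, multiples of cumulants are shown to be the only criteria in the list whose value can be estimated at a polynomial rate, uniformly over unit-variance signals of amplitude at most two. For every other one, the worst-case error from $N$ samples is at least of order $(\log N)^{1-s}$. For each $1<s<2$, an explicit discriminant criterion attains this order.**

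***Index Terms*—Additive statistics, blind source separation, bounded sources, cumulants, discriminacy, independent component analysis (ICA), range estimation, zeros of entire functions.**

## I. Introduction

Independent component analysis recovers independent signals from their linear mixtures, most often by maximizing a contrast function [2]. Since the maximization is local, the contrast should have no local maximum at which the output is still a mixture. Shannon's entropy can fail this test [3], and so can the usual nonpolynomial FastICA criteria [4]. Criteria built on the cumulant generating function pass it under a sign condition on the sources [5]. The squared kurtosis passes it when the source kurtoses are nonzero [6].

For bounded sources, Pham proposed the range [7]. Vrins, Lee, and Verleysen [1] proved that the resulting deflation contrast is *discriminant*: its local maxima are exactly the sources. They also observed that the range and the kurtosis have a common form [1, eq. (10)]. Both are sums of one term per source, each term being a function of the mixing weight times a functional of the source. We call such criteria *separable*.

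Each of these two criteria has a drawback. The kurtosis vanishes on some bounded sources. The range is hard to estimate, and its regularized versions can have false maxima [1, Secs. V and VII]. This raises three questions. Which other separable criteria exist? Which are discriminant for all bounded sources? Can one of those be estimated as accurately as a cumulant?

We answer all three for criteria that are continuous in the supremum norm. The zeros of the moment generating function generate an infinite-dimensional space of separable criteria in every degree $s\ge1$, and the range is the only further generator (Theorems 1 and 2). The discriminant criteria are described by linear inequalities on the weights of the zeros (Theorem 3). In the worst-case sense, the last question has a negative answer (Theorem 4).

Section II sets out the model. Section III relates it to known criteria and earlier classifications. The classification is given in Section IV, and estimation is treated in Section V. Section VI discusses the scope of the results. The proofs are in Appendices I–VI.

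## II. Mixture Model and Separable Criteria

The sources $S_1,\dots,S_K$ are real, independent, and bounded, with zero mean and unit variance. Once the mixtures are whitened, the candidate outputs are $\sum_jc_jS_j$ with $\|\mathbf c\|=1$. The range of a bounded variable is $R(X)=\sup X-\inf X$, the bounds being essential ones. Throughout, $U$ is uniform on $[-1,1]$, and $C,c$ are positive constants that may change from line to line.

### A. Separable Criteria

A *criterion* is a real functional $\Phi$ of the law of a bounded random variable with the following two properties.

- $\mathcal A_1$: *Shift invariance.* $\Phi(X+t)=\Phi(X)$ for every constant $t$.
- $\mathcal A_2$: *Continuity.* If $\|X_n-X\|_\infty\to0$, then $\Phi(X_n)\to\Phi(X)$.

Property $\mathcal A_1$ only expresses that signals are centered. A criterion is *additive* if $\Phi(X+Y)=\Phi(X)+\Phi(Y)$ for independent $X,Y$. It is *separable* if, for some function $h$,

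$$\Phi\Big(\sum_{j=1}^Kc_jX_j\Big)=\sum_{j=1}^Kh(c_j)\,\Phi(X_j)\tag{1}$$

for all $K\ge1$, all real $c_j$, and all independent bounded $X_j$. Allowing a different functional on the right adds nothing, as the case $K=1$ shows.

If $\Phi\ne0$ is separable, then $h(1)=1$, so $\Phi$ is additive and vanishes on constants. Moreover, $h$ is continuous and multiplicative, with $h(0)=0$. Hence $h(c)$ is $|c|^s$ or $\operatorname{sgn}(c)|c|^s$ for some *degree* $s>0$.

Let $\mathcal F_s$ be the space of additive criteria with $\Phi(tX)=t^s\Phi(X)$ for $t>0$. The separable criteria are exactly the even or odd members of these spaces. Continuity at zero gives, for $\Phi\in\mathcal F_s$,

$$|\Phi(X)|\le C_\Phi R(X)^s.\tag{2}$$

### B. The Weight of a Zero

The function $M_X(z)=E[e^{zX}]$ is entire and positive on the real axis. Let $Z(X)$ list, with multiplicity, its zeros in the upper half-plane $\mathbb H$. We always write

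$$z=x+iy,\qquad \lambda=a+ib\in\mathbb H,\qquad\theta=\arg\lambda.$$

For $\lambda\in\mathbb H$, put $\ell=\pi/(2b)$. Let $P_\lambda$ take the values $\pm\ell$ with probabilities proportional to $e^{\mp a\ell}$. Let $Q_\lambda$ have density proportional to $e^{-au}\cos bu$ on $[-\ell,\ell]$. Direct integration gives

$$\frac{M_{P_\lambda}(z)}{M_{Q_\lambda}(z)}=q_\lambda(z)\triangleq\Big(1-\frac z\lambda\Big)\Big(1-\frac z{\bar\lambda}\Big).\tag{3}$$

These two variables have the same range, and their lists of zeros differ only by $\lambda$. We therefore define the *weight* of an additive criterion by

$$F(\lambda)\triangleq\Phi(P_\lambda)-\Phi(Q_\lambda).\tag{4}$$

If $\Phi\in\mathcal F_s$, then $F(t\lambda)=t^{-s}F(\lambda)$. Thus $F(\lambda)=w(\theta)b^{-s}$ for some function $w$ on $(0,\pi)$. This suggests the sums

$$\Phi_{s,w}(X)\triangleq\sum_{\lambda\in Z(X)}\frac{w(\arg\lambda)}{(\operatorname{Im}\lambda)^s}.\tag{5}$$

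## III. Relationship to Other Approaches

### A. Relationship to Cumulants

Hadamard's factorization gives the classical formula

$$\kappa_n(X)=-2(n-1)!\sum_{\lambda\in Z(X)}\operatorname{Re}\lambda^{-n},\qquad n\ge2.\tag{6}$$

The $n$th cumulant is therefore (5) with $s=n$ and $w=-2(n-1)!\cos(n\theta)\sin^n\theta$. This link between zeros and cumulants is used, for example, in central limit theory [8].

### B. Relationship to the Range

The range has weight zero. It is nevertheless tied to the zeros by the identity

$$R(X)=4\sum_{\lambda\in Z(X)}\frac{|a|}{|\lambda|^2}+\frac4\pi\int_0^\infty\log\frac1{|M_X(iy)|}\,\frac{dy}{y^2},\tag{7}$$

which follows from classical function theory (Appendix II). Each of the two nonnegative terms turns out to be a separable criterion of degree one.

### C. Relationship to Earlier Classifications

Mattner [9] considered the laws with all moments finite, with a topology of polynomially weighted total variation. He proved that the continuous additive functionals are finite linear combinations of cumulants. The range is not defined on that domain. Radojičić, Nordhausen, and Oja [10] characterize the mean and the variance through additivity, equivariance, and continuity at the normal law.

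For bounded variables, the closest result is due to Mu, Pomatto, Strack, and Tamuz [11]. They show that normalized additive statistics that are monotone for stochastic dominance are mixtures of $t^{-1}\log M_X(t)$ over $t\in[-\infty,\infty]$. A nonconstant shift-invariant criterion is never monotone, and no monotonicity is assumed below.

Several of our tools have precedents. Convolution quotients of nonnegative functions are studied in [12]. The first bound in Lemma 3 is a version of Obrechkoff's inequality [13]. Lemma 4 is a continuous counterpart of De Angelis's theorem on powers of polynomials [14]. Bergweiler and Eremenko [15] used that theorem to prescribe the zero distribution of polynomials with positive coefficients, and Lemma 2 builds on their idea.

## IV. Classification and Contrast Properties

### A. Characterization of the Range

We say that $X_n$ *converges to $X$ with endpoints* if $X_n\to X$ in law, $\inf X_n\to\inf X$, and $\sup X_n\to\sup X$.

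*Lemma 1:* Let $\Phi$ be an additive criterion with weight $F$.

(a) $\Phi$ is continuous under convergence with endpoints. In particular, $F$ is continuous.

(b) If $M_X/M_Y$ is rational, then $\Phi(X)-\Phi(Y)$ is the sum of $F$ over the zeros of this ratio in $\mathbb H$, minus the sum over its poles in $\mathbb H$.

(c) If $-\inf X=\sup X=\ell>0$, then $X$ is a limit with endpoints of variables $X_n$ for which $M_{X_n}/M_{\ell U}$ is rational.

*Theorem 1 (Characterization of the Range):* Two additive criteria have the same weight if and only if they differ by a multiple of the range.

This theorem needs no homogeneity. Both results are proved in Appendix I.

### B. Complete List of Separable Criteria

*Theorem 2 (Classification):*

(a) If $0<s<1$, then $\mathcal F_s=\{0\}$.

(b) If $s>1$, then $\mathcal F_s$ consists exactly of the sums $\Phi_{s,w}$ with $w$ bounded and continuous on $(0,\pi)$.

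(c) $\mathcal F_1$ consists exactly of the criteria $\beta R+\Phi_{1,w}$, where $\beta$ is real, $w$ is continuous on $(0,\pi)$, and, for some $C$,

$$|w(\theta)|\le C|\cos\theta|,\qquad\sum_{j\ge0}\ \sup_{2^{-j-1}<\sin\theta\le2^{-j}}|w(\theta)|<\infty.\tag{8}$$

The series (5) converge absolutely, and $w$ and $\beta$ are unique.

The zeros of $-X$ are the points $-\bar\lambda$. The even criteria are thus those with $w(\pi-\theta)=w(\theta)$. The odd ones have $w(\pi-\theta)=-w(\theta)$ and no range term.

The proof is in Appendix IV. The necessity of (8) rests on Lemma 2 below, whose proof does not use Theorem 2.

### C. Discriminacy Property

Call a separable criterion $\Phi$ *discriminant* if one of $\pm\Phi$, $\pm|\Phi|$ has the following property. For every $K\ge2$ and all sources as in Section II, its local maximum points on the sphere $\|\mathbf c\|=1$ are exactly the signed canonical vectors.

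*1) Methodology:* Discriminacy reduces to strict positivity of $\Phi$ or of $-\Phi$. To decide when this holds, we must know which configurations of zeros can occur. They are constrained by the inequality $|M_X(z)|\le M_X(x)$, that is, by the nonnegativity of

$$\Gamma_X(z)\triangleq\frac1{y^2}\log\frac{M_X(x)}{|M_X(z)|}.\tag{9}$$

On the real axis, $\Gamma_X$ is defined by continuity as $\frac12(\log M_X)''(x)$. For $1\le s<2$, its averages along rays are

$$D_\varphi(X)\triangleq\int_0^\infty\Gamma_X(re^{i\varphi})\,r^{1-s}\,dr\ge0,\qquad0\le\varphi\le\pi.\tag{10}$$

Lemma 2 shows that a criterion of degree $s$ sees no constraint beyond these.

*2) Detailed Results:* A *formal sum* is a finite expression

$$V=\sum_i\alpha_i[\ell_iU]+\sum_j\gamma_j[\lambda_j],\qquad\alpha_i,\ell_i,\gamma_j>0,\quad\lambda_j\in\mathbb H.$$

We extend $\Phi$, $R$, $\Gamma$, and $D_\varphi$ linearly to formal sums. For a single zero, $\Phi([\lambda])=F(\lambda)$ and $R([\lambda])=0$, while $\Gamma_{[\lambda]}$ is given by (9) with $q_\lambda$ in place of $M_X$. Unlike $\Gamma_X$, it takes both signs.

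*Lemma 2 (Realization):* Let $\Phi\in\mathcal F_s$ and let $V$ be a formal sum. Suppose either that $\Gamma_V\ge0$ everywhere, or that $1\le s<2$ and $D_\varphi(V)\ge0$ for all $\varphi$. Then there are bounded variables $X_n$ with $\Phi(X_n)\to\Phi(V)$ and, if $s=1$, $R(X_n)\to R(V)$.

*Theorem 3 (Discriminant Criteria):* Let $\Phi\neq0$ be separable of degree $s$, with its sign chosen so that $\Phi(U)\ge0$. Then $\Phi$ is discriminant if and only if $\Phi(U)>0$ and one of the following holds.

(a) $s>2$ and $w\ge0$.

(b) $1\le s<2$, and some finite nonnegative measure $\sigma$ on $[0,\pi]$ satisfies

$$F(\lambda)\ge\int D_\varphi([\lambda])\,\sigma(d\varphi)\ \text{ for all }\lambda\in\mathbb H,\qquad\Phi(U)\ge\int D_\varphi(U)\,\sigma(d\varphi).\tag{11}$$

The contrast to be maximized is $\Phi$ in case (a) and $-\Phi$ in case (b).

The proofs are in Appendices III and V. For $s>1$ and $s\ne2$, every bounded, continuous, symmetric $w>0$ gives a discriminant criterion. In degree one, so does $R+\Phi_{1,w}$ for every continuous symmetric $w\ge0$ satisfying (8). No cumulant is discriminant for all bounded sources, since degree two is excluded and the weight in (6) changes sign.

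## V. Practical Issues

By Lemma 1(a), evaluating any additive criterion at the empirical law of an i.i.d. sample gives a strongly consistent estimator. The remaining issues are stability and uniform accuracy.

Call a criterion *robust* if it is continuous under convergence in law within each fixed bounded interval. Let $\mathcal S$ be the class of zero-mean, unit-variance variables with $|X|\le2$. For $1<s<2$, define

$$L_s(X)\triangleq\int_0^\infty\log\big[M_X(t)M_X(-t)\big]\,\frac{dt}{t^{s+1}}.\tag{12}$$

*Theorem 4 (Robustness and Estimation):* Let $\Phi\in\mathcal F_s$ be nonzero.

(a) $\Phi$ is robust if and only if $s>1$ and $w$ tends to zero at $0$ and at $\pi$.

(b) If $\Phi$ is not a multiple of a cumulant, there is $c>0$ such that, for all large $N$, every estimator $\hat\Phi_N$ based on $N$ independent samples satisfies

$$\sup_{X\in\mathcal S}E\big|\hat\Phi_N-\Phi(X)\big|\ge c\,(\log N)^{1-s}.\tag{13}$$

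(c) For $1<s<2$, the criterion $L_s$ is separable, discriminant, and robust. Its empirical version has mean absolute error $O((\log N)^{1-s})$ uniformly on $\mathcal S$. Moreover, $(s-1)L_s(X)\to R(X)$ as $s\downarrow1$.

The proof is in Appendix VI. Sample moments estimate cumulants at the rate $N^{-1/2}$ on $\mathcal S$, which gives the following consequence.

*Corollary 1:* A separable criterion can be estimated at a polynomial rate uniformly on $\mathcal S$ if and only if it is a multiple of a cumulant. No discriminant separable criterion has this property.

Part (a) also bears on the averaged quasi-ranges of [1]. No robust substitute for the range can remain exactly additive and scale like a length. Raising the degree by any amount removes the obstruction, as (12) shows.

## VI. Discussion

Separability covers more than its linear form suggests. Let $T\ge0$ be a nonzero criterion with $T(cX)=|c|T(X)$. Suppose that $T(X+Y)=g(T(X),T(Y))$ for independent variables, with $g$ strictly increasing in each argument. Then $g$ is homogeneous, symmetric, and associative, with $g(0,1)=1$. By Bohnenblust's theorem [16], such a function is $(u^s+v^s)^{1/s}$ for some $s>0$. Hence $T^s$ is separable, and Theorem 2 applies.

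The results have three limits. First, discriminacy refers to the exact criterion, and nothing is claimed about local maxima of its empirical version. Second, (13) concerns the value of the criterion in the worst case. It does not bound the accuracy with which a mixing matrix can be estimated. Third, Theorem 1 determines a nonhomogeneous additive criterion from its weight, up to the range, but we have not described which weights occur in that generality.

## VII. Conclusion

Every continuous separable criterion on bounded signals is a sum over the zeros of the moment generating function, plus a multiple of the range in degree one. The weight of the zeros and the coefficient of the range decide whether it is discriminant and whether it is robust. Within this class, discriminacy for all bounded sources is compatible with robustness, but not with estimation at a uniform polynomial rate.

## Appendix I. Proofs of Lemma 1 and Theorem 1

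*Proof of Lemma 1:* (a) Let $W$ be an independent uniform variable with $R(W)>R(X)$. The support of $X+W$ is an interval, so its quantile function is continuous on $[0,1]$. The quantile functions of $X_n+W$ are nondecreasing and converge to it at every point of $[0,1]$, hence uniformly. Regard them as random variables on $[0,1]$, apply $\mathcal A_2$, and subtract $\Phi(W)$. The laws of $P_\lambda$ and $Q_\lambda$ depend continuously on $\lambda$ in this sense, so $F$ is continuous.

(b) The ratio is positive on the real axis and equals one at the origin. It can therefore be written $\prod q_\lambda/\prod q_\mu$. By (3), the independent sums

$$X+\sum Q_\lambda+\sum P_\mu\qquad\text{and}\qquad Y+\sum P_\lambda+\sum Q_\mu$$

have the same law. Apply $\Phi$ to both.

(c) Every law on $[-\ell,\ell]$ is a weak limit of continuous densities vanishing at $\pm\ell$. These are uniform limits of their Fejér means, which are densities of the form $\sum_{|k|\le n}g_ke^{ik\pi u/\ell}$ with support $[-\ell,\ell]$. The moment generating function of such a density is

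$$2\sinh(\ell z)\sum_{|k|\le n}\frac{(-1)^kg_k}{z+ik\pi/\ell}.$$

This is a rational multiple of $M_{\ell U}(z)=\sinh(\ell z)/(\ell z)$. ■

*Proof of Theorem 1:* The range has weight zero. Conversely, let $\Phi$ have weight zero. Lemma 1 and $\mathcal A_1$ give $\Phi(X)=\Phi(\frac12R(X)U)$ for every $X$. Taking for $X$ a sum of two independent uniform variables shows that $\ell\mapsto\Phi(\ell U)$ is additive on $[0,\infty)$. It is continuous, hence linear. ■

## Appendix II. Counting the Zeros

*Lemma 3:* For every bounded $X$, identity (7) holds, and:

(a) at most $16tR(X)$ points of $Z(X)$ have $b\le t$;

(b) for each $j\ge5$, the sum of $1/b$ over the points of $Z(X)$ with $2^{-j-1}<\sin\theta\le2^{-j}$ is at most $CR(X)$, where $C$ is absolute.

*Proof:* On the real axis, $m=M_X'/M_X$ is nondecreasing, with total increase $R(X)$. Let $n(x,\rho)$ count the zeros within distance $\rho$ of the real point $x$. Jensen's formula on the circle of radius $2\rho$, together with $|M_X(z)|\le M_X(\operatorname{Re}z)$, gives

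$$n(x,\rho)\log2\le\frac1{2\pi}\int_0^{2\pi}\log\frac{M_X(x+2\rho\cos u)}{M_X(x)}\,du.$$

Pairing opposite points of the circle, we obtain

$$n(x,\rho)\le2\rho\,[m(x+2\rho)-m(x-2\rho)].\tag{14}$$

(a) A zero with $b\le t$ is counted by $n(x,2t)$ whenever $|x-a|\le t$. By (14), $\int n(x,2t)\,dx\le32t^2R(X)$. Divide by $2t$.

(b) Put $\delta=2^{-j}$. By symmetry, it suffices to treat the zeros with $a>0$. Each is counted by $n(x,3\delta x)$ for $a\le x\le(1+\delta)a$. Since $a<2b/\delta$, it contributes at least $\delta^2/(3b)$ to $\int_0^\infty n(x,3\delta x)x^{-2}dx$. By (14), this integral is at most

$$6\delta\log\frac{1+6\delta}{1-6\delta}\,R(X)\le C\delta^2R(X).$$

For (7), we use the half-plane factorization theorem [17, Ch. 6]. Let $f$ be entire and bounded for $\operatorname{Re}z\ge0$, with $f(0)\neq0$ and $\log|f(x)|=o(x)$ as $x\to+\infty$. Then its zeros $\mu$ in the open right half-plane satisfy $\sum\operatorname{Re}\mu/|\mu|^2<\infty$, and for $x>0$

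$$\log|f(x)|=\sum_\mu\log\Big|\frac{x-\mu}{x+\bar\mu}\Big|+\frac x\pi\int_{-\infty}^\infty\frac{\log|f(iy)|}{x^2+y^2}\,dy.$$

Apply this to $f(z)=e^{-z\sup X}M_X(z)$, divide by $x$, and let $x\downarrow0$. Dominated convergence in the sum and monotone convergence in the integral give

$$\sup X-EX=4\sum_{\lambda\in Z(X),\,a>0}\frac a{|\lambda|^2}+\frac2\pi\int_0^\infty\Gamma_X(iy)\,dy.$$

Adding the same identity for $-X$ proves (7). ■

## Appendix III. Proof of Lemma 2

### A. Preliminary Bounds

Write $r=|z|$ and set

$$\omega(z)\triangleq\frac1{2y^2}\log\Big(1+\frac{y^2}{3+x^2}\Big)=\frac12\int_0^1\frac{du}{3+x^2+uy^2}.$$

This function decreases along rays and satisfies

$$\frac1{2(3+r^2)}\le\omega(z)\le\frac{C\log(2+r)}{(1+r)^2}.$$

We claim that

$$\Gamma_U\ge\omega,\qquad\Gamma_{[\lambda]}\ge-C_\lambda\,\omega.\tag{15}$$

The elementary bounds $x^2/\sinh^2x\le(1+x^2/3)^{-1}$ and $\sin^2y\le y^2(1+y^2/3)^{-1}$ give

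$$\frac{|M_U(z)|^2}{M_U(x)^2}=\frac{x^2+(x/\sinh x)^2\sin^2y}{r^2}\le\frac{3+x^2}{3+r^2}.$$

This is the first inequality. The second follows from

$$\Big|1-\frac{y^2}{(x-a)^2+b^2}\Big|\le\frac{|q_\lambda(z)|}{q_\lambda(x)}\le1+\frac{y^2}{(x-a)^2+b^2}$$

and from $\log(1+Cu)\le C\log(1+u)$ for $C\ge1$.

Treating $|y|\le r/4$ and $|y|>r/4$ separately, one also obtains

$$|\Gamma(z)|\le C(1+r)^{-2}\big(\log(2+r)+|\log d(r)|\big).$$

Here $d(r)=|\sin r|$ for $\Gamma_U$, because $|\sin r|\le|\sin y|+|x|$. For $\Gamma_{[\lambda]}$ we take $d(r)=|r-|\lambda||$, which is at most the distance from $z$ to $\lambda$ or $\bar\lambda$. By dominated convergence, $D_\varphi(V)$ is finite and continuous in $\varphi\in[0,\pi]$ for every formal sum $V$ and $1\le s<2$. By (15), $D_\varphi(U)\ge c>0$.

### B. Positivity of Large Powers

*Lemma 4:* Let $V$ have integer coefficients, with $\Gamma_V\ge\omega$. Put

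$$G(z)=\prod_iM_U(\ell_iz)^{\alpha_i}\prod_jq_{\lambda_j}(z)^{\gamma_j}.$$

For all large $n$, $G^n$ is the moment generating function of a variable with range $nR(V)$.

*Proof:* Let $\ell=R(V)/2$ and $\varrho=\sqrt{3+x^2}$. The hypothesis reads

$$|G(x+iy)|\le G(x)(1+y^2/\varrho^2)^{-1/2}.$$

For $n\ge2$, the Paley–Wiener theorem gives $G(z)^n=\int e^{zu}f_n(u)\,du$, with $f_n$ real, continuous, and supported in $[-n\ell,n\ell]$. Since $G(0)=1$, it remains to show that $f_n>0$ inside this interval.

Let $g=\log G$ near the real axis. As $g'(x)\to\pm\ell$ when $x\to\pm\infty$, every interior point is of the form $ng'(x)$. By Fourier inversion on the line $\operatorname{Re}z=x$, the value $f_n(ng'(x))$ is a positive multiple of

$$\int_{-\infty}^{\infty}\chi_x(t/\sqrt n)^n\,dt,\qquad\chi_x(t)=\frac{G(x+i\varrho t)}{G(x)}\,e^{-i\varrho tg'(x)}.$$

The function $G$ has no real zero, and all but finitely many of its zeros are imaginary. Hence, for a small fixed $c$, $g$ is analytic on each disc $|z-x|\le c\varrho$. The explicit product shows that $|g''|\le C\varrho^{-2}$ there. Cauchy's estimates then give, for small $t$ and uniformly in $x$,

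$$\log\chi_x(t)=-v_xt^2/2+O(|t|^3),\qquad v_x\le C.$$

Since $|\chi_x(t)|\le(1+t^2)^{-1/2}$, we also have $v_x\ge1$.

Therefore $\sup_x|\chi_x(t/\sqrt n)^n-e^{-v_xt^2/2}|$ tends to zero for each $t$, and is at most $2/(1+t^2/2)$. The integral thus equals $\sqrt{2\pi/v_x}+o(1)$ uniformly in $x$, and it is positive for large $n$. ■

### C. The Case $\Gamma_V\ge0$

For an integer $p$, round the coefficients of $pV$ up to integers and add $C_0[U]$, where $C_0\ge1+\sum_jC_{\lambda_j}$ is a fixed integer. By (15), the resulting sum $V_p$ satisfies $\Gamma_{V_p}\ge\omega$.

Lemmas 4 and 1(b) provide an integer $n$ and a variable $Y$ with $\Phi(Y)=n\Phi(V_p)$ and $R(Y)=nR(V_p)$. Set $X_p=(np)^{-1/s}Y$. Then $\Phi(X_p)=\Phi(V_p)/p\to\Phi(V)$. If $s=1$, likewise $R(X_p)\to R(V)$.

### D. The Case $D_\varphi(V)\ge0$

We superpose many rescaled copies of $V$. After adding an arbitrarily small multiple of $[U]$, we may assume that $D_\varphi(V)>0$ for all $\varphi$.

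For large $B$, the function $H=\min(\Gamma_V,B\omega)$ is continuous and satisfies $|H|\le B\omega$. By monotone convergence and compactness of $[0,\pi]$, we can fix $B$ so that $\int_0^\infty H(re^{i\varphi})r^{1-s}dr>0$ for all $\varphi$.

In the variable $\log r$, the integrand is continuous and decays exponentially at both ends, uniformly in $\varphi$. Its Riemann sums therefore converge uniformly in $\varphi$ and in the offset. Hence there is $t>1$ such that

$$\sum_{k\in\mathbb Z}t^{k(s-2)}H(z/t^k)\ge0\qquad\text{for all }z\ne0.\tag{16}$$

Put $\omega_k(z)=t^{k(s-2)}\omega(z/t^k)$. Then

$$\sum_{k\ge n}\omega_k(z)\le C\omega_n(z)\ \text{ if }|z|\le t^n,\qquad\sum_{k\le n}\omega_k(z)\le C\omega_n(z)\ \text{ if }|z|\ge t^n.\tag{17}$$

By scaling, it suffices to check this for $n=0$. The first bound holds because $s<2$. The second follows from

$$v^{-2}\omega(z/v)\le C\big(1+\log(1/v)\big)\,\omega(z),\qquad0<v\le1\le|z|.$$

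Indeed, if $|x|\ge1/2$, then $3+x^2\le13x^2$. Otherwise $y^2\ge3/4$, so $\log(1+y^2/(3+x^2))$ is bounded away from zero, and replacing $3$ by $3v^2$ increases it by at most $2\log(1/v)$.

Let $V^{(k)}$ be obtained from $V$ by replacing $\ell_i$ with $\ell_i/t^k$ and $\lambda_j$ with $t^k\lambda_j$, and multiplying all coefficients by $t^{ks}$. Then

$$\Phi(V^{(k)})=\Phi(V),\qquad\Gamma_{V^{(k)}}(z)=t^{k(s-2)}\Gamma_V(z/t^k).$$

The sum of the terms $0\le k\le m$ in (16) is at least $-C'(\omega_0+\omega_m)$, with $C'$ independent of $m$. To see this when $|z|\le1$ or $|z|\ge t^m$, apply (17) to the terms present. In between, use (16) and apply (17) to the missing terms. By (15), the formal sum

$$W_m=\frac1{m+1}\Big(\sum_{k=0}^mV^{(k)}+C'[U]+C'[U]^{(m)}\Big)$$

satisfies $\Gamma_{W_m}\ge0$. Moreover, $\Phi(W_m)\to\Phi(V)$ and, if $s=1$, $R(W_m)\to R(V)$. Part C and a diagonal choice complete the proof. ■

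## Appendix IV. Proof of Theorem 2

Applying (2) to a sum of $n$ independent copies of $X$ gives $n|\Phi(X)|\le C_\Phi n^sR(X)^s$. This proves (a).

### A. Sufficiency

Absolutely convergent sums (5) are additive, shift invariant, and homogeneous. Only their convergence and continuity need proof.

Let $X_n\to X$ with endpoints. Then $M_{X_n}\to M_X$ locally uniformly. By Hurwitz's theorem, sums over the zeros converge for every continuous, compactly supported function on $\mathbb H$. They are consequently lower semicontinuous for every continuous nonnegative function.

*Case $s>1$.* By Lemma 3(a), the zeros with $b>T$ contribute at most $CT^{1-s}$ in absolute value, uniformly in $n$. Those with $b\le T$ are bounded in number and stay away from the real axis. It remains to show that they stay in a bounded set.

Suppose that, along a subsequence, $\lambda_n\in Z(X_n)$ has $b_n\le T$ and $a_n\to+\infty$. For each $\epsilon>0$, we have $\liminf\Pr(X_n>\sup X-\epsilon)>0$, and also $\sup X_n\to\sup X$. The laws of $X_n$, reweighted by $e^{a_nu}$ and normalized, therefore concentrate at $\sup X$. Thus $|M_{X_n}(\lambda_n)|/M_{X_n}(a_n)\to1$, a contradiction. The case $a_n\to-\infty$ is symmetric.

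*Case $s=1$.* Both terms of (7) are lower semicontinuous, the second by Fatou's lemma. Their sum is continuous, so each of them is continuous.

If $w$ satisfies (8) and has compact support in $(0,\pi)$, then $|w(\theta)|/b\le C|a|/|\lambda|^2$. The series (5) then converges absolutely. Lower semicontinuity of the sums of the two nonnegative functions $C|a|/|\lambda|^2\pm w(\theta)/b$ shows that it is continuous.

For general $w$, cut off continuously near $0$ and $\pi$. By Lemma 3(b), the absolute sum of the remainder is at most $CR(X)$ times a tail of the series in (8). This proves absolute convergence and continuity.

In both cases, (3) and (4) recover $w$ from the criterion. Uniqueness follows.

### B. Necessity

Let $\Phi\in\mathcal F_s$ with $s\ge1$. Its weight is $w(\theta)b^{-s}$, where $w$ is continuous by Lemma 1. By (2), $w$ is bounded, since $P_\lambda$ and $Q_\lambda$ have range $\pi/b$.

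Suppose that $s=1$. We must prove (8). For $|\lambda|=1$ and $0<\varphi<\pi/2$,

$$\sin^2\varphi\;D_\varphi([\lambda])=2a\big(\varphi\sin\varphi+\cos\varphi\log\cos\varphi\big)-2\pi\max\big(0,\sin(\varphi-\theta)\big).\tag{18}$$

To verify this, substitute $t=1/r$ in (10) and use

$$\int_0^T\log|1+\zeta/t|\,dt=\operatorname{Re}\big[\zeta(1+\log T-\log\zeta)\big]+o(1)$$

for $\zeta=-z\lambda$ and $\zeta=-z\bar\lambda$, first with $z=\cos\varphi$ and then with $z=e^{i\varphi}$. The terms containing $1+\log T$ cancel in the difference.

The first term of (18) is $O(|a|\sin^2\varphi)$. The maximum is nonzero only if $\theta<\varphi$. In that case $b<\sin\varphi$ and $\sin(\varphi-\theta)\le a\sin\varphi$. By reflection and continuity, for all $\varphi\in[0,\pi]$,

$$D_\varphi([\lambda])\ge-C|a|\Big(1+\frac{\mathbf 1\{b<\sin\varphi\}}{\sin\varphi}\Big),\tag{19}$$

where the fraction is zero at $\varphi=0,\pi$. Lemma 2 and (2) give $|\Phi(V)|\le C_\Phi R(V)$ whenever $D_\varphi(V)\ge0$ for all $\varphi$. We apply this twice.

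First, for $b\ge1/2$, inequality (19) allows $V=[\lambda]+C|a|[U]$. Hence $|F(\lambda)|\le C|a|$. As $w$ is bounded, the first condition in (8) follows.

Second, take a finite set $J$ of nonnegative integers, and points $\lambda_j=e^{i\theta_j}$ with $2^{-j-1}<b_j\le2^{-j}$ for $j\in J$. We have $\sum b_j\le2$ and $\sum_{b_j<u}b_j\le4u$. Thus (19) allows

$$V=\sum_{j\in J}b_j[\lambda_j]+C[U],$$

with $C$ independent of all choices. It follows that $|\sum_{j\in J}w(\theta_j)|\le C$. Treating positive and negative values separately proves the second condition.

For every $s\ge1$, we now know that $\Phi-\Phi_{s,w}$ is an additive criterion of weight zero. By Theorem 1, it equals $\beta R$. Homogeneity forces $\beta=0$ unless $s=1$. ■

## Appendix V. Proof of Theorem 3

*Step 1: $\Phi$ is discriminant if and only if $s\ne2$ and $\Phi(X)>0$ for every nonconstant $X$.*

If $\Phi$ vanishes at a nonconstant variable, two independent standardized copies of it give a constant contrast. If $s=2$, two uniform sources do the same. If $\Phi$ takes both signs, then $\Phi(X+tY)=0$ for suitable independent nonconstant $X,Y$ and $t>0$. This proves necessity.

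Conversely, a positive separable criterion is even. Put $p_j=c_j^2$, a change of variables used systematically in [18]. The criterion becomes $\sum_jp_j^{s/2}\Phi(S_j)$ on the simplex.

For $s>2$, this function is strictly convex, so only vertices can be local maxima. Each vertex is one: moving a mass $\epsilon$ away from it loses an amount of order $\epsilon$ and gains $O(\epsilon^{s/2})$.

For $s<2$, the function is strictly concave, so only vertices can be local minima. Each vertex is one: the same move gains at least $c\epsilon^{s/2}$ and loses $O(\epsilon)$.

*Step 2: Positivity implies (a) or (b).*

Let $s>2$. For $t\ge1$, the sum $V=[\lambda]+C_\lambda t^2[U/t]$ satisfies

$$\Gamma_V(z)\ge C_\lambda\big(\omega(z/t)-\omega(z)\big)\ge0.$$

Lemma 2 gives $F(\lambda)+C_\lambda t^{2-s}\Phi(U)\ge0$. Letting $t\to\infty$ proves (a).

Let $1\le s<2$. The pairs $(\varphi\mapsto D_\varphi(V),\ \Phi(V))$ form a convex cone in $C[0,\pi]\times\mathbb R$. By Lemma 2, this cone misses the open convex cone $\{(g,u):g>0,\ u<0\}$. The Hahn–Banach and Riesz theorems give a finite measure $\sigma\ge0$ and a number $\alpha\ge0$, not both zero, with

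$$\int D_\varphi(V)\,\sigma(d\varphi)\le\alpha\,\Phi(V)\qquad\text{for all }V.$$

Taking $V=[U]$ shows that $\alpha>0$. Division by $\alpha$ gives (11).

*Step 3: Each condition, with $\Phi(U)>0$, implies positivity.*

First suppose that $w\ge0$. This covers (a), and also (b) with $\sigma=0$. Note that $Z(U)=\{i\pi j:j\ge1\}$. If $s=1$, then $\Phi\ge\beta R$ and $2\beta=\Phi(U)>0$.

If $s>1$, then $w(\pi/2)>0$. It suffices to show that every nonconstant $X$ has zeros with argument arbitrarily close to $\pi/2$. Otherwise (7) would give $\sum1/|\lambda|<\infty$. By Hadamard's theorem, $M_X(z)M_X(-z)$ would have exponential type zero. Since $x^{-1}\log[M_X(x)M_X(-x)]\to R(X)$ as $x\to+\infty$, this would force $R(X)=0$.

Now suppose that (b) holds with $\sigma\ne0$. Put $D=\int D_\varphi\,\sigma(d\varphi)$ and $\Delta(\lambda)=F(\lambda)-D([\lambda])\ge0$. If $M_X/M_{\ell U}$ is rational, Lemma 1(b) gives

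$$\Phi(X)-D(X)=\Phi(\ell U)-D(\ell U)+\sum_{\text{zeros}}\Delta-\sum_{\text{poles}}\Delta.\tag{20}$$

The poles are distinct points of $Z(\ell U)$.

If $s=1$, then $\Delta$ vanishes on the imaginary axis, by (8) and (18). Hence (20) is nonnegative by (11).

If $s>1$, use $M_U=\prod_jq_{i\pi j}$. By scaling, $\int_0^\infty|\Gamma_{[i\pi j]}(re^{i\varphi})|r^{1-s}dr\le Cj^{-s}$ uniformly in $\varphi$. Fubini's theorem gives $\Phi(\ell U)-D(\ell U)=\sum_{Z(\ell U)}\Delta$, so (20) is again nonnegative.

Lemma 1(a), (c) and Fatou's lemma extend the inequality $\Phi(X)\ge D(X)$ to all nonconstant $X$. Finally, $D(X)>0$, because $\Gamma_X\ge0$ and $\Gamma_X(0)=\operatorname{Var}(X)/2>0$. ■

## Appendix VI. Proof of Theorem 4

### A. Robustness

If $s=1$, the average of $n$ independent copies of $X$ has the same value of $\Phi$ as $X$. It converges in law to a constant within a fixed interval, so a robust $\Phi$ would vanish.

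Let $s>1$. As $a\to\pm\infty$, the variables $P_{a+i}$ and $Q_{a+i}$ converge in law to constants within $[-\pi/2,\pi/2]$. Robustness thus forces $w(\theta)=F(a+i)\to0$.

Conversely, if $w$ vanishes at both ends, repeat the continuity proof in Appendix IV. The zeros with $b\le T$ are bounded in number and stay away from the real axis. Those that escape horizontally now have weights tending to zero, so convergence of the endpoints is not needed.

### B. Lower Bound

We construct uniformly bounded variables $X_n,X_n'$ such that, for large $n$,

$$d_{\rm TV}(X_n,X_n')\le Ce^{-cn},\qquad|\Phi(X_n)-\Phi(X_n')|\ge cn^{1-s}.\tag{21}$$

*Case 1: $F$ is not harmonic in $\mathbb H$.* The polynomial $q_\lambda$ maps $\mathbb H$ conformally onto $\mathbb C\setminus[\sin^2\theta,\infty)$. For $0<\rho<\sin^2\theta$, define

$$\bar F_\rho(\lambda)=\frac1{2\pi}\int_0^{2\pi}F\big(q_\lambda^{-1}(\rho e^{iu})\big)\,du.$$

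There are $\lambda,\rho$ with $\bar F_\rho(\lambda)\ne F(\lambda)$. Indeed, harmonic functions equal these averages, which for small $\rho$ are taken over small curves surrounding $\lambda$. If $F$ also did, then on any closed disc in $\mathbb H$ the difference between $F$ and its Poisson integral would obey the maximum and minimum principles. That difference would vanish, and $F$ would be harmonic.

Fix such $\lambda,\rho$ and an integer $k\ge C_\lambda+1$. By (15) and Lemma 4, for large $n$ the function $q_\lambda^nM_U^{kn}$ is the moment generating function of some $Y_n$. Let $Y_n'$ have the mixture law with moment generating function

$$\frac{q_\lambda^n+\rho^n}{1+\rho^n}\,M_U^{kn}.$$

Then $d_{\rm TV}(Y_n,Y_n')\le\rho^n$. The zeros of $q_\lambda^n+\rho^n$ in $\mathbb H$ are the points $q_\lambda^{-1}(\rho e^{i\pi(2j+1)/n})$ for $0\le j<n$. By Lemma 1(b),

$$\Phi(Y_n')-\Phi(Y_n)=n\big(\bar F_\rho(\lambda)-F(\lambda)+o(1)\big).$$

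Hence $X_n=Y_n/n$ and $X_n'=Y_n'/n$, which are bounded by $k$, satisfy (21).

*Case 2: $F$ is harmonic.* Homogeneity gives $F(\lambda)=\operatorname{Re}(\gamma\lambda^{-s})$ for some complex $\gamma$. Let $X_n=0$. For a fixed choice of sign, let $X_n'$ equal $\pm1$ with probability $1/(1+e^n)$, and zero otherwise. Its zeros are $\pm n+i\pi(2j+1)$, $j\ge0$.

If $s>1$, Riemann sums give

$$n^{s-1}\Phi(X_n')\to\frac1{2\pi}\int_0^\infty F(\pm1+it)\,dt.$$

The two limits are nonzero multiples of $\operatorname{Im}\gamma$ and $\operatorname{Im}(\gamma e^{-i\pi s})$. If both vanish, then $\gamma$ is real and $\gamma\sin\pi s=0$. By (6) and Theorem 2, $\Phi$ is then a multiple of a cumulant, which is excluded.

If $s=1$, condition (8) forces $\gamma$ to be real, and $\Phi(X_n')\to\beta\pm\gamma/4$. Both limits vanish only if $\Phi=0$. In either degree, one choice of sign gives (21).

*Reduction to $\mathcal S$.* Multiply both variables by a small fixed constant, add an independent copy of $\sqrt3\,U$, and standardize. The resulting variables belong to $\mathcal S$. The first two operations preserve (21), by homogeneity and additivity. The two standardizing affine maps differ by $O(e^{-cn})$, and they act on densities with uniformly bounded support and variation. By (2), they also preserve (21).

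Take $n=\lceil C\log N\rceil$, so that the laws of the two $N$-samples are within total variation $1/2$. By Le Cam's two-point argument, the two mean absolute errors of any estimator add up to at least half the gap in (21). This proves (13).

### C. The Criterion $L_s$

For an independent copy $X'$ of $X$, we have $M_X(t)M_X(-t)=E\cosh t(X-X')$. The logarithm in (12) therefore lies between $0$ and $\min(t^2R^2/2,\ tR)$, where $R=R(X)$. Dominated convergence shows that $L_s$ is finite and robust.

It is even, additive, homogeneous of degree $s$, and positive on nonconstant variables. By Step 1 of Appendix V, it is discriminant. Since the logarithm is $tR+o(t)$ as $t\to\infty$, we also have $(s-1)L_s\to R$.

For $X\in\mathcal S$, the kernel $\cosh t(X-X')-1$ is at most $8t^2e^{4t}$. Its empirical average over all pairs of samples thus has mean absolute error at most $Ct^2e^{4t}/\sqrt N$. The logarithm is 1-Lipschitz on $[1,\infty)$. Splitting (12) at $T=(\log N)/16$, the mean absolute error is at most

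$$CT^{2-s}N^{-1/4}+\frac{4\,T^{1-s}}{s-1}=O\big((\log N)^{1-s}\big).\qquad■$$

## References

[1] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, no. 3, pp. 809–822, 2007.

[2] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[3] F. Vrins, D.-T. Pham, and M. Verleysen, "Mixing and non-mixing local minima of the entropy contrast for blind source separation," *IEEE Trans. Inf. Theory*, vol. 53, no. 3, 2007.

[4] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693, 2014.

[5] S. Kumar, P. Sarkar, P. Bickel, and D. Bean, "Nonparametric evaluation of noisy ICA solutions," arXiv:2401.08468, 2024.

[6] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, pp. 59–83, 1995.

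[7] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, no. 2, pp. 363–375, 2000.

[8] M. Michelen and J. Sahasrabudhe, "Central limit theorems and the geometry of polynomials," arXiv:1908.09020, 2019.

[9] L. Mattner, "What are cumulants?" *Doc. Math.*, vol. 4, pp. 601–622, 1999.

[10] U. Radojičić, K. Nordhausen, and H. Oja, "Notion of information and independent component analysis," arXiv:2006.11123, 2020.

[11] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "Monotone additive statistics," *Econometrica*, vol. 92, no. 4, pp. 995–1031, 2024.

[12] I. Z. Ruzsa and G. J. Székely, "Convolution quotients of nonnegative functions," *Monatsh. Math.*, vol. 95, 1983.

[13] N. Obrechkoff, "Sur un problème de Laguerre," *C. R. Acad. Sci. Paris*, vol. 177, pp. 102–104, 1923.

[14] V. De Angelis, "Asymptotic expansions and positivity of coefficients for large powers of analytic functions," *Int. J. Math. Math. Sci.*, no. 16, pp. 1003–1025, 2003.

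[15] W. Bergweiler and A. Eremenko, "Distribution of zeros of polynomials with positive coefficients," *Ann. Acad. Sci. Fenn. Math.*, vol. 40, pp. 375–383, 2015.

[16] F. Bohnenblust, "An axiomatic characterization of $L_p$-spaces," *Duke Math. J.*, vol. 6, pp. 627–640, 1940.

[17] R. P. Boas, *Entire Functions*. New York: Academic, 1954.

[18] M. Belkin, L. Rademacher, and J. Voss, "Eigenvectors of orthogonally decomposable functions," *SIAM J. Comput.*, vol. 47, no. 2, 2018.
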